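# Pairwise Influence Characterizes Inferential Privacy for Priors of Bounded Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** When records are correlated, an $\varepsilon$-differentially private release can change an adversary's log-odds about one person by much more than $\varepsilon$. Ghosh and Kleinberg asked which priors keep this change $O(\varepsilon)$, and showed that an influence matrix of norm bounded below 1 is enough. We answer their question for all full-support priors on finite alphabets whose influence matrices have row sums bounded by *any* constant ("bounded width"), against adversaries who may know any subset of the other records. No graphical structure or degree bound is assumed.

For such priors, the loss is $O(\varepsilon)$ uniformly in the population size if and only if the total influence is bounded. Total influence is the largest sum of the conditional effects of one record on the individual marginals of the others. The same condition is equivalent to a reduction to group privacy with groups of constant size, so approximate and concentrated differential privacy transfer as well.

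Without a width bound, total influence still determines the first-order loss of locally private mechanisms, but it fails to control central ones. For every $\delta>0$ there are priors of bounded total influence, on $n$ records of $O_\delta(\log n)$ bits, under which an $n^{-1+\delta}$-differentially private mechanism recovers a nearly uniform private bit with probability $1-\delta$.

## 1 Introduction

Differential privacy [12] limits how much a release depends on any one record. The person behind that record usually cares about how much can be learned about her, whichever records the information comes from. If records are independent, the first guarantee implies the second. If they are linked by kinship, contagion or a shared constraint, a release may expose her through the records of other people.

A regulator who mandates differential privacy therefore needs to know which correlations are harmless. A direct check looks hopeless, because it ranges over all private mechanisms, including those designed to detect intricate joint properties of millions of records. We show that for a large class of priors it suffices to examine conditional dependence between two records at a time.

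**Inferential privacy.** The inferential privacy loss $\nu$ of a mechanism is the largest change that its output can cause in an adversary's log-odds about one record. Ghosh and Kleinberg [14] studied the worst value of $\nu$ over all $\varepsilon$-differentially private mechanisms, and obtained two results. For positively affiliated bits, a noisy sum is a worst mechanism. For general data, $\nu\le 2\varepsilon/\delta$ if a multiplicative influence matrix $\Gamma$ has spectral norm below 1 and row sums at most $1-\delta$. The first result needs an order on the data and the second needs weak interactions. Neither addresses strong interactions without monotonicity.

**Strong interactions need not leak.** Suppose that each of $n$ applicants holds a bit recording whether she was admitted, and that the number $S$ of admissions is known to be near a quota $s_0$. Model this by a prior proportional to $\exp(-\beta(S-s_0)^2/2n)$. The bits are negatively correlated and the row sums of $\Gamma$ have order $\beta$, so neither result of [14] applies for large $\beta$. Yet learning that one applicant was admitted lowers the others' admission probabilities by at most 1 in total, whatever else is known.

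This suggests measuring dependence by the *total influence* $\chi$. Fix some records, change one of them, and add up the resulting changes in the marginals of the remaining records. A noisy count already leaks about $(1+\chi)\varepsilon$ for small $\varepsilon$, so bounded total influence is necessary for a loss of $O(\varepsilon)$. The difficulty is sufficiency, since marginals do not visibly constrain nonlinear statistics.

**Our results.** Throughout, priors have full support on a product of finite alphabets, and the adversary may know any subset of the other records. Our upper bounds include the adversary of [14], who knows none of them. The necessity of bounded total influence uses informed adversaries.

Our main result, Theorem 4.2, involves the *width* $\Lambda$ of the prior, which is within a factor of 4 of the largest row sum of $\Gamma$. Put $K=e^{12(1+\Lambda)(1+\chi)}$. We prove two statements.

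- Every $\varepsilon$-differentially private mechanism has inferential privacy loss at most $K\varepsilon$.
- The laws of the database under two hypotheses about one record can be coupled so that they *always* differ in at most $e^K$ records.

Neither bound depends on the population size or the alphabets. Hence, for priors of bounded width, bounded total influence is necessary and sufficient for differential privacy to imply inferential privacy with a constant-factor loss (Corollary 4.3). Bounded width covers bounded-degree Markov random fields with bounded potentials, mean-field and long-range models with summable couplings, and priors with interactions of every order. The theorem also extends the analysis to $(\varepsilon,\delta)$-differential privacy for these priors, an extension asked for in [14] (Corollary 4.4).

We then ask what remains true without a width bound. For locally private mechanisms the answer is simple: the worst loss is $(1+\chi)\varepsilon$ to first order, with an upper bound that depends only on $\chi$ for small $\varepsilon$ (Theorem 3.1). For central mechanisms, bounded total influence is compatible with near-certain disclosure at $\varepsilon=n^{-1+\delta}$, if records have $O_\delta(\log n)$ bits (Theorem 3.2). Even for single bits it does not bound $\nu/\varepsilon$ (Proposition 3.3). So the width hypothesis cannot be dropped.

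**Techniques.** The main proof introduces an imaginary randomized-response copy $Y$ of the database, in which a small constant fraction of the records is replaced by noise. We look at $Y$ in two ways.

An observer who knows which records were replaced sees a random subset of the true data. Revealing that subset one record at a time amplifies sensitivity by a factor controlled by the total influence.

An observer who does not know which records were replaced has a posterior in which *every* record is strongly biased toward its reported value. This posterior is weakly dependent for every value of $Y$, with no exceptional regions.

Composing the two views gives the bound $K\varepsilon$. A second pass that tracks local sensitivities gives the coupling.

**Related work.** Inferential privacy against informed adversaries is the Bayesian differential privacy of Yang, Sato and Nakagawa [22], an instance of Pufferfish [17]. Song, Wang and Chaudhuri [20] calibrate noise to an $\infty$-Wasserstein distance between conditional laws of a query. Our coupling bounds that distance for all Lipschitz queries at once. Bai et al. [2] convert differential privacy into Pufferfish privacy using an influence curve for groups of records. Their conversion has the form $a+b\varepsilon$, whereas ours has no additive term and starts from single-record marginals.

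Total influence is the $\ell_\infty$ form of spectral independence [1, 13]. A bound on the *expected* number of disagreements in a coupling is called coupling independence [8], and it has many algorithmic consequences [5, 6, 18]. Coupling independence immediately bounds total influence. Theorem 4.2 gives the converse under bounded width, with a worst-case bound on disagreements and no restriction on degrees.

Several ingredients come from that literature. Revealing variables in random order is used in [10]. Observing a system so as to move it into an easy regime is the idea behind field dynamics [7] and localization schemes [9]. Guo and Pan [15] compare a random observation with a pinning that refines it, and so obtain degree-free entropy factorization for pairwise systems. Our two views of $Y$ are a comparison of the same kind. Our covariance estimate uses a Poisson equation, as in Stein's method for Gibbs measures [3, 19].

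## 2 Defining Inferential Privacy and Total Influence

Individual $v\in[n]$ holds a record in a finite set $X_v$ with at least two elements. The prior $\mu$ is a strictly positive distribution on $X=\prod_v X_v$. We write $x\sim x'$ if two databases differ in exactly one record, and $x^{v\to z}$ for $x$ with record $v$ set to $z$. The conditional law of $x_v$ given all other records is $\mu_v(\cdot\mid x)$. The expectation of $g$ under a distribution $\rho$ is $\rho(g)$.

**Pinnings.** A *pinning* $\tau$ assigns values to some records, and the other records are *free*. Let $\mu^\tau$ be $\mu$ conditioned on $\tau$, and let $\mu_v^\tau$ be its marginal at $v$. We write $\tau\sim\tau'$ if two pinnings have the same domain and differ at exactly one record. When a free record $v$ is understood, $\tau z$ is the extension of $\tau$ by $x_v=z$.

**Differential privacy.** For a mechanism $\mathcal M$ and a set $O$ of outcomes, let $p(x)=\Pr(\mathcal M(x)\in O)$. The mechanism is $(\varepsilon,\delta)$-differentially private if $p(x)\le e^\varepsilon p(x')+\delta$ for all $O$ and all $x\sim x'$. It is $\varepsilon$-differentially private if this holds with $\delta=0$.

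**Definition 2.1.** The *inferential privacy loss* of $\mathcal M$ is the supremum of $\ln(\mu^\tau(p)/\mu^{\tau'}(p))$ over all $\tau\sim\tau'$ and all $O$ of positive probability. Its supremum over $\varepsilon$-differentially private mechanisms is $\nu(\varepsilon)$.

By Bayes' rule, this is the largest change in log-odds about the record where $\tau$ and $\tau'$ differ, for an adversary who knows the other pinned records. The definition in [14] is the case in which one record is pinned.

**Definition 2.2.** The *total influence* of $\mu$ is
$$\chi=\max_{\tau\sim\tau'}\ \sum_{v\text{ free}} d_{\rm TV}(\mu_v^\tau,\mu_v^{\tau'}).$$

We will twice use the following fact. A maximum of finitely many smooth functions of one variable is locally Lipschitz, and almost everywhere its derivative equals that of any function attaining the maximum.

## 3 Locally Private Mechanisms

In an *$\varepsilon$-locally private* mechanism [11], each individual sends one report from a finite set. She generates it with an $\varepsilon$-differentially private randomizer that may depend on earlier reports. Let $\nu_{\rm loc}(\varepsilon)\le\nu(\varepsilon)$ be the worst inferential privacy loss of such a mechanism.

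**Theorem 3.1.** *For every full-support prior and every $\varepsilon$ with $\chi(e^\varepsilon-1)<1$,*
$$\nu_{\rm loc}(\varepsilon)\le\varepsilon-\ln\bigl(1-\chi(e^\varepsilon-1)\bigr).$$
*Moreover, $\nu_{\rm loc}(\varepsilon)/\varepsilon\to1+\chi$ as $\varepsilon\to0$.*

*Proof.* Put $\eta=e^\varepsilon-1$. The probability of any transcript is proportional to $\prod_v(1+\psi_v(x_v))$ for functions $0\le\psi_v\le\eta$. For $s\in[0,1]$ define
$$Z_s(\tau)=\mu^\tau\Bigl(\prod_{v\text{ free}}(1+s\psi_v)\Bigr),\qquad R(s)=\max_{\tau\sim\tau'}\frac{Z_s(\tau)}{Z_s(\tau')}.$$
Then
$$\frac{d}{ds}\ln Z_s(\tau)=\sum_{v\text{ free}}\sum_z\mu_v^\tau(z)\,\psi_v(z)\frac{Z_s(\tau z)}{Z_s(\tau)}.$$
At a maximizing pair we have $Z_s(\tau z)/Z_s(\tau)\le Z_s(\tau'z)/Z_s(\tau')$. So, almost everywhere,
$$\frac{R'}{R}\le\sum_{v\text{ free}}\sum_z\bigl(\mu_v^\tau(z)-\mu_v^{\tau'}(z)\bigr)\,\psi_v(z)\frac{Z_s(\tau'z)}{Z_s(\tau')}.$$
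Since $Z_s(\tau')\ge\min_z Z_s(\tau'z)$, the quantity $\psi_v(z)Z_s(\tau'z)/Z_s(\tau')$ lies in $[0,\eta R]$. Hence $R'\le\chi\eta R^2$. As $R(0)=1$, we get $1/R(1)\ge1-\chi\eta$. The pinned factors contribute a further ratio of at most $e^\varepsilon$, which proves the upper bound.

For the limit, take $\tau\sim\tau'$ attaining $\chi$. For each $v$, pinned or free, choose $A_v\subseteq X_v$ maximizing $\mu_v^\tau(A_v)-\mu_v^{\tau'}(A_v)$. Let everyone report whether $x_v\in A_v$ by randomized response. The all-yes transcript has probability proportional to $e^{\varepsilon f(x)}$, where $f(x)=\sum_v\mathbf 1[x_v\in A_v]$. The derivative of its log-likelihood ratio at $\varepsilon=0$ is $\mu^\tau(f)-\mu^{\tau'}(f)=1+\chi$. ∎

The upper tail of $f$ plus Laplace noise of scale $1/\varepsilon$ gives the same likelihood ratio. For positively affiliated bits, [14] shows that a likelihood of this product form is the worst among all private mechanisms. For general priors, central mechanisms can do far more damage.

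**Theorem 3.2.** *For every $\delta\in(0,\frac12)$ there is a constant $\chi_\delta$ such that, for all large $n$, some full-support prior has the following properties.*

*(a) One individual holds a bit whose law is within $o(1)$ of uniform, and the others hold $O_\delta(\log n)$ bits each.*

*(b) The total influence is at most $\chi_\delta$.*

*(c) Some $n^{-1+\delta}$-differentially private mechanism outputs that individual's bit with probability at least $1-\delta$.*

The exponent is essentially optimal, since $\nu(\varepsilon)\le n\varepsilon$ for every prior. A weaker separation holds for binary data.

**Proposition 3.3.** *There are full-support priors on $n$ bits with $\chi=O(1)$ and $\liminf_{\varepsilon\to0}\nu(\varepsilon)/\varepsilon=\Omega(\sqrt{\log n})$.*

Both results are proved in Appendix A.

## 4 Bounded Width Distributions

We now show that these separations cannot occur when each record's direct interactions have bounded total strength, however large the bound.

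**Definition 4.1.** For $u\ne w$ let
$$J_{uw}=\max_{x,z,z'}\left|\ln\frac{\mu(x)\,\mu(x^{u\to z,\,w\to z'})}{\mu(x^{u\to z})\,\mu(x^{w\to z'})}\right|,$$
and put $J_{uu}=0$. The *width* of $\mu$ is $\Lambda=\max_u\sum_wJ_{uw}$.

The matrix $J$ is symmetric. Changing $x_w$ moves each conditional log-odds of $x_u$ by at most $J_{uw}$, and therefore moves each $\ln\mu_u(z\mid x)$ by at most $J_{uw}$. The entry $\gamma_{uw}$ of the matrix $\Gamma$ in [14] is half the largest change in $\ln\mu_u(z\mid x)$. Thus $2\gamma_{uw}\le J_{uw}\le4\gamma_{uw}$, and bounded width means exactly that $\Gamma$ has bounded row sums. For example, an Ising model with couplings $\beta_{uw}$ and arbitrary external fields has width $4\max_u\sum_w|\beta_{uw}|$.

**Theorem 4.2.** *Let $\mu$ be a full-support prior with width $\Lambda$ and total influence $\chi$, and let $K=e^{12(1+\Lambda)(1+\chi)}$. For all $\tau\sim\tau'$ the following hold.*

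*(a) If $p>0$ satisfies $p(x)\le e^\varepsilon p(x')$ whenever $x\sim x'$, then $\mu^\tau(p)\le e^{K\varepsilon}\mu^{\tau'}(p)$. In particular, $\nu(\varepsilon)\le K\varepsilon$ for every $\varepsilon>0$.*

*(b) There is a coupling of $\mu^\tau$ and $\mu^{\tau'}$ under which the two databases differ in at most $e^K$ records with probability one.*

*Proof outline.* Let $|\nabla g|(x)=\max_{x'\sim x}|g(x)-g(x')|$ be the local sensitivity of $g$. Let $Qg(y)$ be the posterior mean of $g$ given a randomized-response copy $Y=y$ of the database. When the noise rate is small in terms of $\Lambda$, we show that $|\nabla Qg|\le c_0\,Q|\nabla g|$ pointwise, with $c_0$ depending only on $\Lambda$.

Averaging $Qg(Y)$ recovers $\mu^\tau(g)$. We perform this average gradually, starting from pure noise and inserting true records at rate one. A differential inequality bounds the growth of sensitivity along the way. Taking $g=p$ gives (a).

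For general $g$, the same inequality bounds $|\mu^\tau(g)-\mu^{\tau'}(g)|$ by a constant times $\mu^\tau(|\nabla g|)$. Applied to truncated distance functions, this verifies Strassen's condition for (b). Appendix B contains the full proof. ∎

**Corollary 4.3.** *For a family of full-support priors of uniformly bounded width, the following are equivalent. All constants are uniform over the family.*

1. *The total influence is bounded.*
2. *$\nu_{\rm loc}(\varepsilon)\le C\varepsilon$ for some $C$ and all $\varepsilon>0$.*
3. *$\nu(\varepsilon)\le C\varepsilon$ for some $C$ and all $\varepsilon>0$.*
4. *For all $\tau\sim\tau'$, the laws $\mu^\tau,\mu^{\tau'}$ can be coupled with a bounded expected number of disagreements.*
5. *For all $\tau\sim\tau'$, they can be coupled with a surely bounded number of disagreements.*

*Proof.* Theorem 4.2 gives $1\Rightarrow3$ and $1\Rightarrow5$. The implications $3\Rightarrow2$ and $5\Rightarrow4\Rightarrow1$ are immediate, and Theorem 3.1 gives $2\Rightarrow1$. ∎

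**Corollary 4.4.** *In the setting of Theorem 4.2, let $P$ and $P'$ be the output laws of a mechanism $\mathcal M$ under $\mu^\tau$ and $\mu^{\tau'}$.*

*(a) If $\mathcal M$ is $(\varepsilon,\delta)$-differentially private with $\varepsilon>0$, then for every $O$,*
$$P(O)\le e^{K\varepsilon}P'(O)+\delta\,\frac{e^{K\varepsilon}-1}{e^\varepsilon-1}.$$

*(b) If $\mathcal M$ satisfies $\zeta$-zero-concentrated differential privacy, then the Rényi divergences satisfy $D_\alpha(P\|P')\le e^{2K}\zeta\alpha$ for every $\alpha>1$.*

*Proof.* For (a), apply Theorem 4.2(a) to $\Pr(\mathcal M(x)\in O)+\delta/(e^\varepsilon-1)$.

For (b), the hypothesis says that $D_\alpha(\mathcal M(x)\|\mathcal M(x'))\le\zeta\alpha$ for all $x\sim x'$ and $\alpha>1$. By the group privacy theorem of [4], the divergence is at most $r^2\zeta\alpha$ for databases at distance $r$. Average over the coupling of Theorem 4.2(b), using the joint convexity of $e^{(\alpha-1)D_\alpha}$. ∎

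**Remark 4.5.** The quota prior of §1 has $\Lambda\le\beta$ and $\chi\le1$. To see the second bound, raise one pinned bit from 0 to 1. The likelihood ratio is decreasing for the sum of the free bits. It is increasing for the sum of all bits, because binomial coefficients are log-concave. So the expected free sum falls by an amount in $[0,1]$. By exchangeability, this amount is the sum in Definition 2.2.

## 5 Conclusion

For priors of bounded width, one statistic of conditional pairwise dependence decides whether differential privacy limits inference up to a constant factor. When it does, correlation costs no more than group privacy with a bounded group size. Three questions remain.

**The size of the constants:** Our factor $K$ is exponential in $\chi$, and our group size is doubly exponential. The general lower bound is only $1+\chi$, and the bound of [14] is much smaller than $K$ where it applies. Is the truth polynomial in $\chi$ at fixed width?

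**Binary data of unbounded width:** Theorem 3.2 uses records of logarithmic length. For single bits and bounded $\chi$, can $\nu(\varepsilon)/\varepsilon$ grow polynomially in $n$ for small $\varepsilon$?

**Hard constraints:** Exactly published totals lead to priors without full support, which our theorems do not cover. What replaces the width condition there?

## References

[1] N. Anari, K. Liu, S. Oveis Gharan. Spectral independence in high-dimensional expanders and applications to the hardcore model. FOCS 2020.

[2] J. Bai, G. He, X. Gu, D. Kifer, K. Maeng. Composition for Pufferfish privacy. arXiv:2602.02718.

[3] G. Bresler, D. Nagaraj. Stein's method for stationary distributions of Markov chains and application to Ising models. Ann. Appl. Probab., 2019.

[4] M. Bun, T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. TCC 2016.

[5] X. Chen, W. Feng. Rapid mixing via coupling independence for spin systems with unbounded degree. arXiv:2407.04672.

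[6] X. Chen, W. Feng, H. Guo, X. Zhang, Z. Zou. Deterministic counting from coupling independence. arXiv:2410.23225.

[7] X. Chen, W. Feng, Y. Yin, X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. FOCS 2021.

[8] X. Chen, X. Zhang. A near-linear time sampler for the Ising model with external field. SODA 2023.

[9] Y. Chen, R. Eldan. Localization schemes: a framework for proving mixing bounds for Markov chains. FOCS 2022.

[10] Z. Chen, K. Liu, N. Mani, A. Moitra. Strong spatial mixing for colorings on trees and its algorithmic applications. FOCS 2023.

[11] J. Duchi, M. Jordan, M. Wainwright. Local privacy, data processing inequalities, and statistical minimax rates. arXiv:1302.3203.

[12] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. TCC 2006.

[13] W. Feng, H. Guo, Y. Yin, C. Zhang. Rapid mixing from spectral independence beyond the Boolean domain. SODA 2021.

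[14] A. Ghosh, R. Kleinberg. Inferential privacy guarantees for differentially private mechanisms. ITCS 2017. arXiv:1603.01508.

[15] H. Guo, C. Pan. Degree-free block factorization of entropy from spectral independence. arXiv:2612.46366.

[16] H. Kesten, B. Stigum. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. Ann. Math. Statist., 1966.

[17] D. Kifer, A. Machanavajjhala. Pufferfish: a framework for mathematical privacy definitions. ACM Trans. Database Syst., 2014.

[18] H. Liu, C. Wang, Y. Yin, C. Zhou. Exact local sampling from coupling independence. arXiv:2612.31093.

[19] G. Reinert, N. Ross. Approximating stationary distributions of fast mixing Glauber dynamics, with applications to exponential random graphs. Ann. Appl. Probab., 2019.

[20] S. Song, Y. Wang, K. Chaudhuri. Pufferfish privacy mechanisms for correlated data. SIGMOD 2017.

[21] V. Strassen. The existence of probability measures with given marginals. Ann. Math. Statist., 1965.

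[22] B. Yang, I. Sato, H. Nakagawa. Bayesian differential privacy on correlated data. SIGMOD 2015.

[23] A. Zygmund. *Trigonometric Series*. Cambridge University Press, 1959.

## A Appendix to §3: Locally Private Mechanisms

### A.1 Proof of Theorem 3.2

We hide a strongly correlated Ising model on a tree in parities of the records, using sparser parities near the root. Whichever records are pinned, the upper levels of the tree are then nearly frozen and the lower levels are invisible in single records. Only a bounded band of levels contributes appreciably to the total influence.

**The prior.** Fix an integer $b>4$ with $16/(b-4)\le\delta/2$ and $\log_{2b}(b/2)\ge1-\delta/4$. Put $N=n-1$. Take the complete $b$-ary tree with root $o$ and depth $D=\lfloor(1-\delta/4)\log_{2b}N\rfloor$. For a node $i$ at depth $\ell\ge1$, let $p_i=2^\ell(\ln N)/N$. Then
$$\sum_ip_i\le2N^{-\delta/4}\ln N.$$

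The target holds $\sigma_o\in\{\pm1\}$. Every other individual $v$ holds bits $(x_{vi})_{i\ne o}$. Define $\sigma_i=(-1)^{\sum_vx_{vi}}$ and
$$\tilde\mu\ \propto\ \prod_{v,i}p_i^{x_{vi}}(1-p_i)^{1-x_{vi}}\prod_{\text{edges }ij}\bigl(1+\tfrac12\sigma_i\sigma_j\bigr).$$
Flipping one spin changes the last product by a factor of at most $C=3^{b+1}$.

Let $k=\lceil16/\delta\rceil$. The prior $\mu$ is $\tilde\mu$ conditioned on each of the $N$ records containing at most $k$ ones. It has full support on these restricted alphabets, whose elements can be written with $O(k\log n)$ bits.

Under $\tilde\mu$, the bit $x_{vi}$ equals 1 with probability at most $2Cp_i$ given everything else. So, under any pinning, a free record has more than $k$ ones with probability at most $(2C\sum_ip_i)^{k+1}\le N^{-4}$ for large $N$. For every pinning $\tau$ of $\mu$, therefore,
$$d_{\rm TV}(\mu^\tau,\tilde\mu^\tau)\le N^{-3}.\tag{1}$$

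**Total influence.** Consider $\tilde\mu^\tau$ with $m$ free records other than the target's. If $m=0$, the sum in Definition 2.2 is at most 1, so assume $m\ge1$. Write $\sigma_i=s_i\xi_i$, where $s_i$ is the sign contributed by pinned records and $\xi_i$ the sign contributed by free ones. Put $q_i=1-2p_i\ge\frac12$ and $t_i=mp_i$. The law of $\sigma$ is proportional to
$$\prod_{ij}\bigl(1+\tfrac12\sigma_i\sigma_j\bigr)\prod_{i\ne o}(1+q_i^ms_i\sigma_i),\tag{2}$$
with $\sigma_o$ fixed if the target is pinned.

Given $\sigma$, the bits of one free record are independent, and
$$\Pr(x_{vi}=1\mid\sigma)=p_i\,\frac{1-q_i^{m-1}\xi_i}{1+q_i^m\xi_i}.$$
Changing $\xi_i$ changes this probability by $w_i/m$, where
$$w_i=\frac{mq_i^{m-1}(1-q_i^2)}{1-q_i^{2m}}\le4e^{-t_i}.$$
For $t_i\le1$ the inequality holds because $w_i\le1$ by the AM–GM inequality. For $t_i\ge1$ it holds because $w_i\le8t_ie^{-2t_i}/(1-e^{-4})$. Put $w_o=1$.

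Let $i'$ be a neighbor of $i$. Under (2), changing the conditioned value of $\sigma_{i'}$ multiplies the odds of $\sigma_i$ by $9^{\pm1}$, and so moves its law by at most $\frac12$. Also, for $i\ne o$, the probability that $\xi_i=-1$ given all other spins is at most $C(1-q_i^m)\le2Ct_i$. The law of $\sigma_i$ therefore moves by at most $a_i=\min(\frac12,2Ct_i)$. Put $a_o=\frac12$.

Now flip one sign $s_j$, or flip the pinned target's bit, in which case put $j=o$. Couple the two values of $\sigma_j$ arbitrarily, and couple the other spins optimally, moving outward from $j$. A disagreement reaches $i$ with probability at most $\prod_{i'\in(j,i]}a_{i'}$, where $(j,i]$ is the path from $j$ to $i$ without $j$. So the changes in the marginals of the free records sum to at most
$$\sum_iw_i\prod_{i'\in(j,i]}a_{i'}.\tag{3}$$

Define $U_i=w_i+\sum_{c\text{ child of }i}a_cU_c$. Choose $d$ with $b(2/3)^d\le1$. Then choose $M=M(b)$ so that $\Phi(t)=M(1+8bCt)^{-d}$ satisfies $\Phi(t)\ge8e^{-t}$ for all $t\ge0$. We have
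$$b\min(\tfrac12,4Ct)\,\Phi(2t)\le\tfrac12\Phi(t).$$
Indeed, this is immediate if $8bCt\le1$, and otherwise $\Phi(2t)\le(2/3)^d\Phi(t)$.

A child $c$ of $i\ne o$ has $t_c=2t_i$. Induction from the leaves thus gives $U_i\le\Phi(t_i)\le M$ for $i\ne o$, and then $U_o\le bM$. Every path from $j$ first ascends, gaining a factor of at most $\frac12$ per step, and then descends. Hence (3) is at most $2bM$.

Changing one record of $\mu$ flips at most $2k$ signs. By the triangle inequality and (1), $\chi\le4kbM+1$, a constant depending only on $\delta$.

**The mechanism.** With nothing pinned, $q_i^N\le N^{-4}$, and the tree has at most $N$ nodes. By (1) and (2), the law of $\sigma$ is within $o(1)$ in total variation of the broadcast process in which $\sigma_o$ is uniform and each child agrees with its parent with probability $\frac34$. This gives (a).

Let $Z_\ell$ be the sum of the spins at depth $\ell$. We use the second-moment argument of Kesten and Stigum [16]. In the broadcast process, $Z_\ell/(b/2)^\ell$ is a martingale started at $\sigma_o$, and its $\ell$th increment has variance $\frac34(4/b)^\ell$. By Chebyshev's inequality,
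$$\Pr\bigl(\sigma_oZ_D<\tfrac12(b/2)^D\bigr)\le\frac{16}{b-4}\le\frac\delta2.$$

One record changes $Z_D$ by at most $4k$. So the sign of $Z_D$ plus Laplace noise of scale $4kn^{1-\delta}$ is $n^{-1+\delta}$-differentially private. Since $(b/2)^D\ge(2/b)N^{1-\delta/2}$, the noise is negligible, and the output equals $\sigma_o$ with probability at least $1-\delta/2-o(1)$. ∎

### A.2 Proof of Proposition 3.3

Let the target hold $\sigma\in\{\pm1\}$, and let $S$ be the sum of the other $N=n-1$ bits. Put $h=\lfloor\frac13\log_4N\rfloor$ and $\omega_j=2\pi/4^j$. Define
$$F(s)=\sum_{j=1}^h\cos(\omega_js),\qquad g(s)=\tfrac15\bigl(F(s+1)-F(s)\bigr).$$
Then $|g|\le\frac12$. Take $\mu\propto1+\sigma g(S)$.

If the target is free, the other free bits are uniform, and the sum in Definition 2.2 is at most 1. Suppose she is pinned, $m\ge1$ bits are free, and the other pinned bits sum to $s$. With $S'\sim{\rm Bin}(m-1,\frac12)$, each free bit satisfies
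$$\bigl|\mu_v^\tau(1)-\tfrac12\bigr|\le\bigl|\mathbb E[g(s+S'+1)-g(s+S')]\bigr|\le\sum_j\omega_j^2e^{-(m-1)\omega_j^2/8}.$$
The frequencies decrease geometrically, so the right side is $O(1/m)$. Thus $\chi=O(1)$.

For the lower bound we use a Riesz product [23],
$$V(s)=\operatorname{Im}\prod_{j=1}^h\Bigl(1+\frac{\mathrm i\cos(\omega_js)}{\sqrt h}\Bigr),\qquad |V|\le\sqrt e<2.$$
No nontrivial combination of the $\omega_j$ with integer coefficients in $[-2,2]$ vanishes modulo $2\pi$. So, for $s$ uniform modulo $4^h$, we have $\mathbb EV=0$ and $\mathbb E[VF]=\sqrt h/2$.

Define $f$ by $f(0)=0$ and $f(s-1)-f(s)=V(s)/2$. This function is periodic and 1-Lipschitz. For uniform $s$ we have $\mathbb Eg=0$, and summation by parts gives $\mathbb E[fg]=\sqrt h/20$.

Modulo $4^h$, the nontrivial Fourier coefficients of ${\rm Bin}(N,\frac12)$ are at most $e^{-\Omega(N^{1/3})}$ in modulus, while $|f|\le4^h$. It follows that
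$$\mathbb E[f(S)\mid\sigma=1]-\mathbb E[f(S)\mid\sigma=-1]=\sqrt h/10-o(1).$$
The upper tail of $f(S)$ plus Laplace noise of scale $1/\varepsilon$ has probability proportional to $e^{\varepsilon f(S)}$. Differentiating its log-likelihood ratio at $\varepsilon=0$ proves the claim. ∎

## B Appendix to §4: Bounded Width Distributions

Put $B=e^\Lambda$. Fix any database $x^\circ$ and let $\pi_v=\mu_v(\cdot\mid x^\circ)$. Definition 4.1 has two consequences. First,
$$B^{-1}\pi_v(z)\le\mu_v(z\mid x)\le B\,\pi_v(z),\tag{4}$$
and, by averaging, the same bounds hold for $\mu_v^\tau(z)$ when $v$ is free.

Second, the logarithm of $k(x)=\mu_u(z'\mid x)/\mu_u(z\mid x)$ changes by at most $J_{uw}$ when $x_w$ changes. Hence
$$\max k\le B\min k.\tag{5}$$
In particular, if $\tau\sim\tau'$, the laws of the free records under $\mu^\tau$ and $\mu^{\tau'}$ are within a factor $B$ of each other.

### B.1 Denoising preserves local sensitivity

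Recall that $|\nabla g|(x)=\max_{x'\sim x}|g(x)-g(x')|$. Let $\operatorname{osc}_w(k)$ be the largest change in a function $k$ caused by changing record $w$.

**Lemma B.1.** *Let $\rho$ be a full-support distribution of width at most $\Lambda$ on a finite product space. Suppose there is a configuration $y$ such that, for all $v$ and $x$,*
$$\frac{1-\rho_v(y_v\mid x)}{\rho_v(y_v\mid x)}\le\eta:=\frac1{2B}.$$
*Then, for all functions $g$ and $k$,*
$$|\operatorname{Cov}_\rho(g,k)|\le2\,\rho(|\nabla g|)\sum_w\operatorname{osc}_w(k).$$

*Proof.* In this proof $J$ is the matrix of $\rho$. For $z\ne y_v$, let $D_{vz}G(x)=G(x^{v\to z})-G(x)$. Let $r_{vz}(x)=\rho(x^{v\to z})/\rho(x)$ if $x_v=y_v$, and $r_{vz}(x)=0$ otherwise. Sums over $z$ exclude the reference value $y_v$, so $\sum_zr_{vz}\le\eta$. Define
$$\mathcal L_vG(x)=G(x^{v\to y_v})-G(x)+\sum_zr_{vz}(x)D_{vz}G(x),\qquad\mathcal L=\sum_v\mathcal L_v.$$
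Each $\mathcal L_v$ is a Markov generator reversible for $\rho$, and $\mathcal L$ is irreducible. So there is a function $G$ with $-\mathcal LG=g-\rho(g)$. By reversibility,
$$\operatorname{Cov}_\rho(g,k)=\sum_{w,z}\ \sum_{x:\,x_w=y_w}\rho(x^{w\to z})\,D_{wz}G(x)\,D_{wz}k(x).$$
Put
$$a_w(G)=\sum_z\sum_{x:\,x_w=y_w}\rho(x^{w\to z})\,|D_{wz}G(x)|.$$
Then $|\operatorname{Cov}_\rho(g,k)|\le\sum_wa_w(G)\operatorname{osc}_w(k)$ and $a_w(g)\le\rho(|\nabla g|)$. It remains to show that $\max_wa_w(G)\le2\max_wa_w(g)$.

Fix $u$ and $z\ne y_u$. For $x$ with $x_u=y_u$, write $\bar x=x^{u\to z}$ and $d(\bar x)=D_{uz}G(x)$. Direct expansion gives
$$\mathcal L_uG(\bar x)-\mathcal L_uG(x)=-d(\bar x)-\sum_{z'}r_{uz'}(x)D_{uz'}G(x),$$
and, for $w\ne u$,
$$\mathcal L_wG(\bar x)-\mathcal L_wG(x)=\mathcal L_wd(\bar x)+\sum_{z'}\bigl(r_{wz'}(\bar x)-r_{wz'}(x)\bigr)D_{wz'}G(x).$$
The left sides sum to $-D_{uz}g(x)$. Therefore
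$$\Bigl(I-\sum_{w\ne u}\mathcal L_w\Bigr)d(\bar x)=D_{uz}g(x)-\sum_{z'}r_{uz'}(x)D_{uz'}G(x)+\sum_{w\ne u,\,z'}\bigl(r_{wz'}(\bar x)-r_{wz'}(x)\bigr)D_{wz'}G(x).$$

The generator $\sum_{w\ne u}\mathcal L_w$ preserves the restriction of $\rho$ to the slice where record $u$ equals $z$. So the inverse of the operator on the left is a contraction in $L^1$ of that restriction. Take these $L^1$ norms and sum over $z$, using
$$\sum_z\rho(x^{u\to z})\le\eta\rho(x),\qquad|r_{wz'}(\bar x)-r_{wz'}(x)|\le(e^{J_{uw}}-1)\,r_{wz'}(x).$$
The result is
$$a_u(G)\le a_u(g)+\eta\,a_u(G)+\eta\sum_{w\ne u}(e^{J_{uw}}-1)\,a_w(G).$$
Since $1+\sum_w(e^{J_{uw}}-1)\le B$, the last two terms total at most $\frac12\max_wa_w(G)$. Maximizing over $u$ completes the proof. ∎

Fix a nonempty set $S_0\subseteq[n]$, which will be the domain of the pinnings in Theorem 4.2. Put $\theta=1/(1+2B^2)$. Given $x$ drawn from $\mu$, generate a noisy copy $Y$ as follows. For $v\in S_0$, set $Y_v=x_v$. Independently for each $v\notin S_0$, set $Y_v=x_v$ with probability $1-\theta$, and otherwise draw $Y_v$ from $\pi_v$. For $y\in X$ define
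$$Qg(y)=\mathbb E[g(x)\mid Y=y].$$

**Lemma B.2.** *For every $g$, we have $|\nabla Qg|\le c_0\,Q|\nabla g|$ pointwise, where $c_0=(1+2\Lambda)B$.*

*Proof.* Let $y\sim y'$ differ at $u$. For $z\in X_u$, let $\rho^z$ be the law of the records outside $S_0\cup\{u\}$, given $x_u=z$ and $Y_{-u}=y_{-u}$. It is obtained from a pinning of $\mu$ by multiplying by the single-record factors
$$(1-\theta)\mathbf 1[x_v=y_v]+\theta\pi_v(y_v).$$
So its width is at most $\Lambda$. By (4), the conditional odds that $x_v\ne y_v$ are at most
$$\frac{\theta\pi_v(y_v)}{(1-\theta)\mu_v(y_v\mid x)}\le\frac{\theta B}{1-\theta}=\frac1{2B}.$$
Thus Lemma B.1 applies to $\rho^z$.

Let $g_z$ be $g$ with record $u$ fixed to $z$ and the records in $S_0\setminus\{u\}$ fixed as in $y$. Put $E(z)=\rho^z(|\nabla g|_z)$. We have $\rho^{z'}=k\rho^z/\rho^z(k)$, with $k$ as in (5). That bound gives $\operatorname{osc}_w(k)\le J_{uw}B\rho^z(k)$ and $\rho^{z'}\le B\rho^z$. Hence
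$$|\rho^z(g_z)-\rho^{z'}(g_{z'})|\le\frac{|\operatorname{Cov}_{\rho^z}(g_z,k)|}{\rho^z(k)}+\rho^{z'}(|g_z-g_{z'}|)\le(2\Lambda B+B)\,E(z).$$

Let $\alpha$ and $\alpha'$ be the laws of $x_u$ given $Y=y$ and $Y=y'$. Given $x_u$, the report $Y_u$ is independent of all other records and reports. So $Qg(y)=\sum_z\alpha(z)\rho^z(g_z)$, and likewise for $y'$. It follows that
$$|Qg(y)-Qg(y')|\le\sum_{z,z'}\alpha(z)\alpha'(z')\,c_0E(z)=c_0\,Q|\nabla g|(y).\qquad∎$$

### B.2 Revealing records at random

From now on, all pinnings have domains containing $S_0$. For $t\ge0$, draw $x$ from $\mu^\tau$ and independently replace each free record $v$, with probability $e^{-t}$, by a sample from $\pi_v$. Let $R_tf(\tau)$ be the expectation of $f$ on the resulting database.

At time $T=\ln(1/\theta)$, the tower property gives
$$R_TQg(\tau)=\mu^\tau(g)\qquad\text{when }\tau\text{ has domain }S_0.\tag{6}$$

For a free record $v$, condition on whether it is replaced. This gives $R_tf(\tau)=(1-e^{-t})A_v+e^{-t}N_v$, where
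$$A_v=\sum_z\mu_v^\tau(z)R_tf(\tau z)$$
and $N_v$ is the expectation when $v$ is replaced. Differentiating one replacement probability at a time gives
$$\frac d{dt}R_tf(\tau)=\sum_{v\text{ free}}\bigl(A_v-R_tf(\tau)\bigr).\tag{7}$$
If $f\ge0$, then conditioning on $x_{-v}$ and using (4) shows that $A_v\le BN_v$. Hence
$$\sum_z\mu_v^\tau(z)R_tf(\tau z)\le m(t)\,R_tf(\tau),\qquad m(t)=\frac{1}{1-e^{-t}+e^{-t}/B}.\tag{8}$$
Integration gives $\int_0^Tm(t)\,dt=\ln\Theta$, where $\Theta=1+2B^3$.

**Lemma B.3.** *Suppose $|\nabla g|\le ch$ for a constant $c$ and a function $h>0$. Put $G_t=R_tQg$, $H_t=R_tQh$ and*
$$\kappa(t)=\max_{\tau\sim\tau'}\frac{|G_t(\tau)-G_t(\tau')|}{H_t(\tau)}.$$
*Then $\kappa(0)\le cc_0$, and for almost every $t$,*
$$\kappa'(t)\le2\kappa(t)\max_{\tau\sim\tau'}\sum_{v\text{ free}}\sum_z|\mu_v^\tau(z)-\mu_v^{\tau'}(z)|\,\frac{H_t(\tau z)}{H_t(\tau)}.\tag{9}$$

*Proof.* At time 0, the free records are drawn from the same product law under $\tau$ and $\tau'$. Averaging Lemma B.2 over this law gives the first claim.

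Now take a maximizing pair and a sign $s$ with $s(G(\tau)-G(\tau'))=\kappa H(\tau)$, omitting $t$ from the notation. Differentiate the quotient using (7). The terms in which no new record is pinned cancel, leaving
$$H(\tau)\kappa'=\sum_{v\text{ free}}\sum_z\Bigl[s\mu_v^\tau(z)G(\tau z)-s\mu_v^{\tau'}(z)G(\tau'z)-\kappa\mu_v^\tau(z)H(\tau z)\Bigr].$$
Fix $v$ and a value $z_0\in X_v$, and put $\Delta(z)=\mu_v^\tau(z)-\mu_v^{\tau'}(z)$. Since $\sum_z\Delta(z)=0$, the first two terms sum over $z$ to
$$s\sum_z\mu_v^{\tau'}(z)\bigl(G(\tau z)-G(\tau'z)\bigr)+s\sum_z\Delta(z)\bigl(G(\tau z)-G(\tau z_0)\bigr).$$
Both differences of $G$ are at most $\kappa H(\tau z)$ in absolute value. So this expression is at most $\kappa\sum_z(\mu_v^\tau(z)+2|\Delta(z)|)H(\tau z)$, which proves (9). ∎

### B.3 Proof of Theorem 4.2

Put $K_0=c_0\Theta^{4\chi}$. Since $c_0\le e^{3\Lambda}$ and $\Theta\le e^{3(1+\Lambda)}$,
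$$1\le K_0\le e^{3\Lambda+12(1+\Lambda)\chi}.$$
The set $S_0$ is arbitrary and no constant depends on it. So each conclusion drawn from (6) holds for all $\tau\sim\tau'$.

**Part (a).** Apply Lemma B.3 with $g=h=p$ and $c=e^\varepsilon-1$. Here $G_t=H_t$, so $H_t(\tau z)\le(1+\kappa)H_t(\tau z')$ for all $z,z'$. Averaging over $z'$ and using (8) gives $H_t(\tau z)\le(1+\kappa)m(t)H_t(\tau)$. Thus (9) becomes
$$\kappa'\le4\chi\,m(t)\,\kappa(1+\kappa).$$
Grönwall's inequality, applied to $\kappa/(1+\kappa)$, yields
$$\frac{\kappa(T)}{1+\kappa(T)}\le(e^\varepsilon-1)K_0.$$

If $\varepsilon\le1/(4K_0)$, the right side is at most $2K_0\varepsilon\le\frac12$. By (6),
$$\Bigl|\ln\frac{\mu^\tau(p)}{\mu^{\tau'}(p)}\Bigr|\le\ln(1+\kappa(T))\le4K_0\varepsilon.$$
If $\varepsilon>1/(4K_0)$, then (5) bounds the same quantity by $\varepsilon+\Lambda\le(1+4\Lambda K_0)\varepsilon$. In both cases it is at most $4(1+\Lambda)K_0\varepsilon\le K\varepsilon$.

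**Part (b).** We proceed in four steps.

*Step 1: Lipschitz functions.* Take $h\equiv1$ in Lemma B.3. Then $\kappa'\le4\chi\kappa$. Since $e^T\le\Theta$, (6) gives
$$|\mu^\tau(g)-\mu^{\tau'}(g)|\le K_0\max_x|\nabla g|(x).\tag{10}$$

*Step 2: relative changes in marginals.* Define
$$\chi^*=\max_{\tau\sim\tau'}\sum_{v\text{ free}}\max_z\frac{|\mu_v^\tau(z)-\mu_v^{\tau'}(z)|}{\mu_v^\tau(z)}.$$
Fix a maximizing pair and maximizing values $z_v$. Let $s_v$ be the sign of $\mu_v^\tau(z_v)-\mu_v^{\tau'}(z_v)$, and put
$$f(x)=\sum_{v\text{ free}}s_v\frac{\mu_v(z_v\mid x)}{\pi_v(z_v)}.$$
By (4), changing $x_w$ changes the term indexed by $v$ by at most $BJ_{vw}$. As $J$ is symmetric, $|\nabla f|\le B\Lambda$. Also,
$$\mu^\tau(f)-\mu^{\tau'}(f)=\sum_{v\text{ free}}\frac{|\mu_v^\tau(z_v)-\mu_v^{\tau'}(z_v)|}{\pi_v(z_v)}\ge\frac{\chi^*}B.$$
So (10) gives $\chi^*\le B^2\Lambda K_0$.

*Step 3: average sensitivity.* For any $h>0$, (8) and (9) give $\kappa'\le2\chi^*m(t)\kappa$. Take $h=|\nabla g|+\xi$ and $c=1$, and let the constant $\xi>0$ tend to 0. For every $g$ we obtain
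$$|\mu^\tau(g)-\mu^{\tau'}(g)|\le K_1\,\mu^\tau(|\nabla g|),\qquad K_1=c_0\Theta^{2\chi^*}.\tag{11}$$

*Step 4: the coupling.* Let $P$ and $P'$ be the laws of the free records under $\mu^\tau$ and $\mu^{\tau'}$, and put $\ell=\lceil BK_1\rceil$. For a nonempty set $A$ of configurations of the free records, let $d(x)$ be the Hamming distance from the free part of $x$ to $A$. Strassen's theorem [21] says that $P$ and $P'$ have a coupling supported on pairs at distance at most $\ell+1$ if and only if $P(A)\le P'(d\le\ell+1)$ for every such $A$.

Let $W=\{1\le d\le\ell+1\}$. Let $g$ equal 1 where $d\le1$, equal 0 where $d\ge\ell+1$, and be linear in $d$ in between. Then $|\nabla g|\le\mathbf 1_W/\ell$. Using (11) and $P'\ge P/B$,
$$\begin{aligned}P(A)-P'(A\cup W)&=\bigl[P(g)-P'(g)\bigr]-P(g\mathbf 1_W)-P'\bigl((1-g)\mathbf 1_W\bigr)\\&\le\frac{K_1}{\ell}P(W)-\frac1BP(W)\le0.\end{aligned}$$
So the coupling exists. Counting the one pinned disagreement, the databases differ in at most $r=\ell+2\le4BK_1$ records. Finally,
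$$\ln r\le2+4\Lambda+6\Lambda(1+\Lambda)B^2K_0\le8e^{7\Lambda+12(1+\Lambda)\chi}\le K.\qquad∎$$
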